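# The Midpoint Property of Risk-Averse Functions

Claude

*Autonomous unpublished manuscript*

We study risk functions that do not increase under conditional expectations, on probability spaces that may have atoms. We prove that a proper, convex, lower semicontinuous function ρ on $\mathscr L_p$ has this property if and only if $\rho((X+Y)/2)\le\rho(X)$ whenever $Y$ is below $X$ in the convex order. Hence, on nonnegative outcomes, every lower semicontinuous coherent risk function with this property is within a factor 2 of a distribution-invariant one. Both constants are optimal. We also obtain sharp bounds in terms of the size of the atoms, and we determine the spaces on which the property forces distribution invariance.

*Key words:* risk measures; dilatation monotonicity; convex order; rearrangement inequalities; atoms

*MSC2020 subject classification:* Primary: 91G70, 60E15; secondary: 90C15, 46E30

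**1. Introduction.** Stochastic programs are solved on finite sets of scenarios, whereas axioms for risk are usually compared on atomless probability spaces. Our objective is to find out what one of these axioms, risk aversion, implies when the space has atoms.

Let $(\Omega,\mathcal F,P)$ be an arbitrary probability space and let $\mathscr X:=\mathscr L_p(\Omega,\mathcal F,P)$, $p\in[1,\infty]$, be the space of uncertain costs. A *risk function* is a map $\rho:\mathscr X\to\mathbb R\cup\{+\infty\}$ that is proper, i.e., not identically $+\infty$. We refer to the usual conditions.

(A1) **Convexity:** ρ is convex.
(A2) **Monotonicity:** $Y\le X$ a.s. implies $\rho(Y)\le\rho(X)$.
(A3) **Translation equivariance:** $\rho(X+a)=\rho(X)+a$ for $a\in\mathbb R$.
(A4) **Positive homogeneity:** $\rho(tX)=t\rho(X)$ for $t>0$.

A function satisfying all four is *coherent*. Following Ruszczyński and Shapiro [17, Definition 5.1], we call ρ *risk averse* if

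$$\rho(\mathbb E[X\mid\mathcal G])\le\rho(X)\quad\text{for all }X\in\mathscr X\text{ and all σ-algebras }\mathcal G\subset\mathcal F. \tag{1.1}$$

This property, introduced by Leitner [10], is also known as dilatation monotonicity. We write $Y\preceq_{\rm cx}X$ if $\mathbb E[u(Y)]\le\mathbb E[u(X)]$ for all convex $u$, and $Y\preceq_{\rm icx}X$ if this holds for all nondecreasing convex $u$.

Theorem 5.1 of [17] assumes that ρ is distribution invariant and that Ω carries a uniform random variable. It states that ρ is then risk averse and monotone iff $Y\preceq_{\rm icx}X$ implies $\rho(Y)\le\rho(X)$. Cherny and Grigoriev [1] showed that on an atomless space a risk-averse convex risk measure is automatically distribution invariant; see also Svindland [18] and Rahsepar and Xanthos [16]. With atoms, this fails already for two scenarios. Representation results for spaces with atoms, such as those of Noyan and Rudolf [14], take distribution invariance as a hypothesis.

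We ask what remains of the theorem in [17] when *both* of its assumptions are removed. The answer does not depend on the space. For a lower semicontinuous convex ρ, risk aversion and monotonicity together are equivalent to

$$Y\preceq_{\rm icx}X\quad\Longrightarrow\quad\rho\Big(\frac{X+Y}{2}\Big)\le\rho(X). \tag{1.2}$$

The midpoint cannot be moved closer to $Y$ in general.

Behind (1.2) is an inequality for repeated averaging, a subject with its own literature. Zylka [20], Thon and Wallace [19], and Lostaglio and Korzekwa [11] describe the vectors reachable by pairwise equalization through a search over sequences of averagings of neighboring values. We use these moves as well. Hay et al. [5] study the energy that such averagings can extract from a plasma. Kolmes and Fisch [8] show that, in the continuum limit, it equals the energy extractable by rearrangement. In their language, our Theorem 3.1 says that at least one half of the latter is extractable in every discrete system, with arbitrary cell sizes. We know of no earlier bound of this kind.

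The closest quantitative work concerns cells of equal size. If $k$ full and $k$ empty tanks are equilibrated in pairs, the smallest fraction of water that remains in the full ones is

$$c_k:=4^{-k}\binom{2k}{k}<(\pi k)^{-1/2}\qquad(k\ge1). \tag{1.3}$$

This is Theorem 1.1 of Fritz and Rivera [4], who credit the optimality argument largely to the Puzzling Stack Exchange user Nitrodon. The underlying heat-exchanger scheme also appears in Mishchenko and Pshenichka [12], Kolmes and Fisch [8], and Czartowski et al. [3]. We use this scheme, and we extend the result to arbitrary probability spaces, both as an inequality for all nonnegative outcomes and as an exact formula for events.

Section 2 is preparatory. In §3, we prove the midpoint property and the bound with factor 2. In §4, we obtain finer bounds when the atoms are small. In §5, we derive the exact formula, use it to show that these bounds are sharp, and characterize the spaces on which the theorem of Cherny and Grigoriev holds. Finally, §6 gives consequences for optimization.

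**2. Products of conditional expectations.** We pair $\mathscr X$ with $\mathscr Y:=\mathscr L_q(\Omega,\mathcal F,P)$, $1/p+1/q=1$, by $\langle g,X\rangle:=\mathbb E[gX]$. Closedness and lower semicontinuity in $\mathscr X$ refer to the norm topology if $p<\infty$, and to the weak* topology if $p=\infty$. For $p<\infty$, a real-valued function satisfying (A1)–(A2) is automatically continuous [17, Proposition 3.1].

Let $X^*(u):=\inf\{t:P(X>t)\le u\}$, $u\in(0,1)$, be the nonincreasing rearrangement of $X$, and put

$$M(g,X):=\int_0^1g^*(u)X^*(u)\,du.$$

We use the following classical facts, valid on every probability space (Chong and Rice [2], Müller and Stoyan [13]). Rearrangement is nonexpansive in every $\mathscr L_p$ norm. Moreover,

$$\langle g,Y\rangle\le M(g,Y)\le M(g,X)\quad\text{if }Y\preceq_{\rm cx}X,\ \text{ or if }Y\preceq_{\rm icx}X\text{ and }g\ge0. \tag{2.1}$$

Write $E_{\mathcal G}:=\mathbb E[\,\cdot\mid\mathcal G]$, and let $\mathscr T$ be the set of all finite products of such operators. It contains the identity and is closed under taking adjoints. Condition (1.1) says that $\rho(TX)\le\rho(X)$ for all $T\in\mathscr T$. Define

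$$R(g,X):=\sup_{T\in\mathscr T}\langle g,TX\rangle.$$

**Lemma 2.1.** (i) *We have $R\le M$, and both functions are norm continuous on $\mathscr Y\times\mathscr X$.*

(ii) *If $g\in\mathscr Y$ is a probability density, then $\rho_g:=R(g,\cdot)$ is real valued, lower semicontinuous, coherent, and risk averse.*

(iii) *For all $g$ and $X$, there is $Y\in\mathscr X$ with $Y\preceq_{\rm cx}X$ and $\langle g,Y\rangle=M(g,X)$.*

**Proof.** By Jensen's inequality, $TX\preceq_{\rm cx}X$, so $R\le M$ by (2.1). Continuity follows from Hölder's inequality, because rearrangement and all $T\in\mathscr T$ are nonexpansive. The function $\rho_g$ is the supremum of the expectations with densities $T^*g$, where $T^*$ is the adjoint of $T$. It is risk averse because $\mathscr TE_{\mathcal G}\subset\mathscr T$. For (iii), write the conditional expectation of $X^*$ given $g^*$, under Lebesgue measure, as $\varphi(g^*)$, and take $Y:=\varphi(g)$. The pair $(g,Y)$ has the same distribution as $(g^*,\varphi(g^*))$, which gives both properties. □

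The function $\rho_g$ is the smallest risk-averse majorant of the expectation with density $g$.

With any risk function ρ we associate

$$\bar\rho(X):=\sup\{\rho(Y):Y\in\mathscr X,\ Y\preceq_{\rm icx}X\}.$$

This is the smallest majorant of ρ that is consistent with the increasing convex order. In particular, it is distribution invariant.

Suppose that ρ is lower semicontinuous and satisfies (A1)–(A2). Let $\rho^*$ be its conjugate and $\mathscr A:=\operatorname{dom}\rho^*$. By [17, Theorem 2.2],

$$\rho(X)=\sup_{g\in\mathscr A}\{\langle g,X\rangle-\rho^*(g)\}.$$

All $g\in\mathscr A$ are nonnegative, and under (A3) they are probability densities. If ρ is risk averse, then $\rho(X)=\sup_T\rho(TX)$. Interchanging suprema and using (2.1) and Lemma 2.1(iii), we obtain

$$\rho(X)=\sup_{g\in\mathscr A}\{R(g,X)-\rho^*(g)\},\qquad\bar\rho(X)=\sup_{g\in\mathscr A}\{M(g,X)-\rho^*(g)\}. \tag{2.2}$$

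The second formula is a representation of the type of Kusuoka [9]. Our task is therefore to bound $R$ from below in terms of $M$.

We shall often work on a finite partition of Ω into cells of probabilities $m_i>0$. A function that is constant on the cells is identified with a vector $x$. A *pair averaging* replaces two coordinates $x_i,x_j$ by $(m_ix_i+m_jx_j)/(m_i+m_j)$. It is the conditional expectation with respect to the partition in which these two cells are merged.

**3. The midpoint property.**

**3.1. A rearrangement inequality.** Let us sort $X$ into the order of $g$, averaging two neighboring values each time we would like to exchange them. Each step increases $\langle g,X\rangle$ but lowers the target $M(g,X)$. The point of the next proof is that there is always a step in which the gain is at least as large as the loss.

**Theorem 3.1.** *On every probability space, for all $g\in\mathscr Y$ and $X\in\mathscr X$,*

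$$R(g,X)\ge\tfrac12\langle g,X\rangle+\tfrac12M(g,X). \tag{3.1}$$

*If $g$ and $X$ are constant on the cells of a partition with $n$ cells, then $\langle g,TX\rangle$ is at least the right-hand side of (3.1) for a product $T$ of at most $n(n-1)/2$ pair averagings.*

**Proof.** By Lemma 2.1(i) and the density of simple functions, it suffices to prove the second statement. Put $\Phi(x):=\langle g,x\rangle+M(g,x)$, and list the cells as $1,\dots,n$ so that $x=X$ is nonincreasing.

Divide $(0,1)$ into consecutive intervals $J_1,\dots,J_n$ of lengths $m_1,\dots,m_n$, and let $h_i$ be the mean of $g^*$ over $J_i$. Then $h_1\ge\dots\ge h_n$. For every vector $y$ that is nonincreasing along this list,

$$\Phi(y)=\sum_{i=1}^nm_iy_i(g_i+h_i). \tag{3.2}$$

Call a pair $i<j$ an *inversion* if $g_i<g_j$. We claim that if there is an inversion, then for some $i$,

$$g_i<g_{i+1}\qquad\text{and}\qquad g_i+h_i\le g_{i+1}+h_{i+1}. \tag{3.3}$$

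Call $k\in\{0,\dots,n\}$ a *cut* if no inversion $(i,j)$ has $i\le k<j$. Both $0$ and $n$ are cuts. Since an inversion exists, there are consecutive cuts $k<l$ with $l\ge k+2$. Every inversion involving an index of the block $\{k+1,\dots,l\}$ lies within this block.

Let α and β be the smallest and the largest of $g_{k+1},\dots,g_l$. We have $\alpha<\beta$, because $k+1$ is not a cut. As $k$ and $l$ are cuts, $g^*$ takes values in $[\alpha,\beta]$ a.e. on $J_{k+1}\cup\dots\cup J_l$. Hence $h_{k+1}-h_l\le\beta-\alpha$.

For each $t\in[\alpha,\beta)$, there is $i$ with $k<i<l$ and $g_i\le t<g_{i+1}$. Otherwise, the indices of the block with $g_i>t$ would form a nonempty proper initial segment of it, and the last index of this segment would be a cut. Thus the set $U:=\{i:k<i<l,\ g_i<g_{i+1}\}$ is nonempty, and the intervals $[g_i,g_{i+1})$, $i\in U$, cover $[\alpha,\beta)$. Consequently,

$$\sum_{i\in U}(g_{i+1}-g_i)\ \ge\ \beta-\alpha\ \ge\ h_{k+1}-h_l\ \ge\ \sum_{i\in U}(h_i-h_{i+1}).$$

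Some $i\in U$ therefore satisfies (3.3), and the claim is proved.

For this $i$, let $x'$ be obtained from $x$ by averaging the cells $i$ and $i+1$. The vector $x'$ is still nonincreasing, so (3.2) gives

$$\Phi(x')-\Phi(x)=\frac{m_im_{i+1}}{m_i+m_{i+1}}\,(x_i-x_{i+1})\big[(g_{i+1}+h_{i+1})-(g_i+h_i)\big]\ge0.$$

Now exchange these two cells in the list. Since $x'_i=x'_{i+1}$, the vector $x'$ is nonincreasing along the new list, which has exactly one inversion less. We repeat the step, recomputing $h$ each time. After at most $n(n-1)/2$ steps, we reach a vector $TX$ and a list without inversions. Then $h=g$, and $2\langle g,TX\rangle=\Phi(TX)\ge\Phi(X)$. □

**3.2. Characterization of risk aversion.**

**Theorem 3.2.** *Let $(\Omega,\mathcal F,P)$ be arbitrary, and let ρ be a lower semicontinuous convex risk function.*

(i) *ρ is risk averse iff $\rho((X+Y)/2)\le\rho(X)$ for all $X,Y\in\mathscr X$ with $Y\preceq_{\rm cx}X$.*

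(ii) *ρ is risk averse and satisfies* (A2) *iff the same inequality holds for all $X,Y\in\mathscr X$ with $Y\preceq_{\rm icx}X$.*

**Proof.** Let ρ be risk averse and $\rho(X)<\infty$. The set $C:=\{Z:\rho(Z)\le\rho(X)\}$ is closed and convex, and it contains $TX$ for all $T\in\mathscr T$. Suppose that $(X+Y)/2\notin C$. By separation, there is $g\in\mathscr Y$ with

$$\tfrac12\langle g,X+Y\rangle>\sup_{Z\in C}\langle g,Z\rangle\ge R(g,X).$$

Under (A2), the set $C$ is stable under subtraction of nonnegative functions, which forces $g\ge0$. In either case, (2.1) gives $\langle g,Y\rangle\le M(g,X)$, and we contradict (3.1).

Conversely, let $Y:=E_{\mathcal G}X$ and $X_k:=Y+2^{-k}(X-Y)$, $k\ge0$. Then $Y=E_{\mathcal G}X_k\preceq_{\rm cx}X_k$ and $X_{k+1}=(X_k+Y)/2$. The midpoint inequality yields $\rho(X_k)\le\rho(X)$ for all $k$. Since $X_k\to Y$, lower semicontinuity gives $\rho(Y)\le\rho(X)$. In case (ii), the same argument applies to any $Y\le X$ and proves (A2). □

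Only the convexity of the level sets was used, so the theorem also holds for quasiconvex ρ.

**Corollary 3.1.** *Let ρ be lower semicontinuous and risk averse, and let* (A1)–(A2) *hold. Then*

$$\bar\rho(X/2)\le\rho(X)\le\bar\rho(X)\quad\text{for all }X\ge0.$$

*If* (A4) *also holds, then $\rho(X)\le\bar\rho(X)\le2\rho(X)$ for all $X\ge0$.*

**Proof.** For $g,X\ge0$, inequality (3.1) gives $R(g,X)\ge M(g,X/2)$. It remains to apply (2.2) and to note that $\bar\rho$ inherits (A4). □

**Example 3.1 (Two Scenarios).** On two equally likely scenarios, let $\rho(x):=\max\{x_1,(x_1+x_2)/2\}$. This function is coherent and risk averse. The outcomes $X=(0,1)$ and $Y=(1,0)$ have the same distribution, and

$$\rho((1-\theta)X+\theta Y)=\max\{\theta,1/2\}.$$

Thus neither the step $1/2$ in Theorem 3.2 nor the factor 2 in Corollary 3.1 can be improved.

**Example 3.2 (Vector Outcomes).** Theorem 3.2 is specific to scalar outcomes. On three equally likely scenarios, the elements of $\mathscr T$ are doubly stochastic matrices. Put

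$$a(T):=T_{12}+T_{23}+T_{31},\qquad b(T):=T_{21}+T_{32}+T_{13}.$$

Every $T\in\mathscr T$ other than the identity $I$ has two equal rows. After a cyclic relabeling, rows 1 and 2 both equal $(\alpha,\beta,\gamma)$. Then $T_{32}=1-2\beta\ge0$ and $b(T)=2-3\beta\ge1/2$. Hence $a\le6b$ on $\mathscr T$.

View an $\mathbb R^3$-valued outcome as a matrix $Z$ whose rows correspond to the scenarios. The function $Z\mapsto\sup_{T\in\mathscr T}(a-6b)(TZ)$ is convex, satisfies (1.1), and vanishes at $I$. The cyclic permutation matrix Π with $a(\Pi)=3$ has the same distribution as $I$. Yet the function is positive at $(1-\theta)I+\theta\Pi$ for every $\theta>0$. So no positive step is possible for vector outcomes.

**4. Spaces with small atoms.** Let $c_0:=1$, and let $c_k$ be given by (1.3). The relation $2(k+1)c_{k+1}=(2k+1)c_k$ shows that the sequence decreases and that $\sum_{j<k}c_j=2kc_k$. For $\delta>0$, define the weight

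$$w_\delta(u):=1-\tfrac12c_{\lfloor u/\delta\rfloor},\qquad u\ge0.$$

Its successive values are $1/2,\ 3/4,\ 13/16,\dots$

Let $\xi_i,\xi_i'$ be independent exponential variables with mean one on an auxiliary space, with probability $\Pr$ and expectation $\mathbf E$. We shall use the identity

$$\mathbf E\min\{m\xi_i,s\}=m\Pr(m\xi_i<s),\qquad m>0,\ s\ge0. \tag{4.1}$$

For a set $A$ of cells of a partition, put $S_A:=\sum_{i\in A}m_i\xi_i$ and $S'_A:=\sum_{i\in A}m_i\xi'_i$. Representing the odds $m_i:m_j$ by exponential variables is an idea familiar from the gladiator game of Kaminsky et al. [6].

**Lemma 4.1.** *Let a finite set $I$ of cells carry two linear orders. There is a product $T$ of pair averagings within $I$ such that*

$$\langle\mathbb 1_B,T\mathbb 1_A\rangle\ge\mathbf E\min\{S_A,S'_B\} \tag{4.2}$$

*for every initial segment $A$ of the first order and every initial segment $B$ of the second.*

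**Proof.** We use induction on $|I|$, the empty case being trivial. Label the cells $1,\dots,n$ in the first order, and write $A_i:=\{1,\dots,i\}$. Let $b$ be the first cell in the second order. Let $W$ average $b$ with $b-1$, then with $b-2$, and so on down to $1$. Let $T'$ be the product provided by induction for $I\setminus\{b\}$ with the induced orders. We take $T:=T'W$.

We may assume that $A=A_a$ with $a\ge1$ and that $b\in B$. Put $B':=B\setminus\{b\}$.

Suppose first that $a\ge b$. Then $W\mathbb 1_A=\mathbb 1_A$, and

$$\langle\mathbb 1_B,T\mathbb 1_A\rangle\ge m_b+\mathbf E\min\{S_{A\setminus\{b\}},S'_{B'}\}\ge\mathbf E\min\{S_A,S'_B\}.$$

The last step is Jensen's inequality in $(\xi_b,\xi'_b)$.

Suppose now that $a<b$. The averagings with $b-1,\dots,a+1$ have no effect. The remaining ones leave in cell $i\le a$ the value $y_i$, and in cell $b$ the value $y_1$, where

$$y_{a+1}=0,\qquad y_i=\frac{m_i+m_by_{i+1}}{m_i+m_b}.$$

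Put $\eta:=m_b\xi'_b$ and $\Sigma_i:=\sum_{j=i}^am_j\xi_j$, with $\Sigma_{a+1}:=0$. Then

$$1-y_i=\prod_{j=i}^a\frac{m_b}{m_j+m_b}=\Pr(\eta>\Sigma_i).$$

By (4.1), cell $b$ contributes $m_by_1=\mathbf E\min\{S_A,\eta\}$ to the left-hand side of (4.2). On the other cells,

$$W\mathbb 1_A=\sum_{i=1}^a(y_i-y_{i+1})\mathbb 1_{A_i}.$$

The coefficient $y_i-y_{i+1}$ is the probability of the event $\{\Sigma_{i+1}<\eta\le\Sigma_i\}$. Given this event, $S_A-\eta$ is distributed as $S_{A_i}$, by the lack of memory of $\xi_i$. Outside these events, $[S_A-\eta]_+=0$. Since $S'_{B'}$ is independent of η and of the $\xi_j$, the induction hypothesis gives

$$\langle\mathbb 1_B,T\mathbb 1_A\rangle\ge\mathbf E\min\{S_A,\eta\}+\mathbf E\min\{[S_A-\eta]_+,S'_{B'}\}=\mathbf E\min\{S_A,\eta+S'_{B'}\}.$$

This is (4.2). □

**Lemma 4.2.** *If all $m_i\le\delta$, then*

$$\mathbf E\min\{S_A,S'_B\}\ge\int_0^{\min\{P(A),P(B)\}}w_\delta(u)\,du.$$

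*Equality holds if $A$ and $B$ each consist of $k$ cells of probability δ. Both sides are then $k\delta(1-c_k)$.*

**Proof.** We measure masses in units of δ. For $x=k+r$, with $k$ an integer and $r\in[0,1]$, put $G_x:=\xi_1+\dots+\xi_k+r\xi_{k+1}$, and define $G'_x$ likewise from the $\xi'_i$.

A vector with entries in $[0,1]$ and sum $x$ is a convex combination of permutations of $(1,\dots,1,r,0,\dots,0)$. The expectation in the lemma is concave and symmetric in each of the two vectors of masses. It is therefore at least $\mathbf E\min\{G_x,G'_y\}$, where $x$ and $y$ are the masses of $A$ and $B$. By monotonicity, it is at least $\phi(\min\{x,y\})$, where $\phi(x):=\mathbf E\min\{G_x,G'_x\}$.

The function φ is concave on each interval $[k,k+1]$, and $\phi(0)=0$. For integers $k,l\ge0$, identity (4.1) gives

$$\mathbf E\min\{G_{k+1},G'_l\}-\mathbf E\min\{G_k,G'_l\}=\Pr(G_{k+1}<G'_l).$$

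Applying this once to each argument, we get

$$\phi(k+1)-\phi(k)=\Pr(G_{k+1}<G'_k)+\Pr(G'_{k+1}<G_{k+1})=\frac{1-c_k}2+\frac12.$$

Indeed, $G_{k+1}<G'_k$ means that at least $k+1$ of the first $2k$ points of two merged Poisson processes come from the first process. Thus $\phi(x)\ge\int_0^xw_1(u)\,du$, with equality at the integers. □

**Theorem 4.1.** *Suppose that every atom has probability at most δ. Then, for all nonnegative $g\in\mathscr Y$ and $X\in\mathscr X$,*

$$\int_0^1w_\delta(u)g^*(u)X^*(u)\,du\le R(g,X)\le\int_0^1g^*(u)X^*(u)\,du. \tag{4.3}$$

**Proof.** Only the first inequality needs proof, and by continuity we may take $g$ and $X$ simple. Every event splits into finitely many events of probability at most δ. So there is a finite partition with all $m_i\le\delta$ on whose cells $g$ and $X$ are constant.

Order the cells by nonincreasing $X$ and by nonincreasing $g$, and take $T$ from Lemma 4.1. The sets $\{X>s\}$ and $\{g>t\}$ are initial segments of the respective orders. By Lemma 4.2,

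$$\langle g,TX\rangle=\int_0^\infty\!\!\int_0^\infty\langle\mathbb 1_{\{g>t\}},T\mathbb 1_{\{X>s\}}\rangle\,ds\,dt\ge\int_0^\infty\!\!\int_0^\infty\!\!\int_0^{\min\{P(X>s),P(g>t)\}}w_\delta(u)\,du\,ds\,dt.$$

Since $u<P(X>s)$ iff $s<X^*(u)$, the last integral is the left-hand side of (4.3). □

By (2.2), every lower semicontinuous risk-averse function satisfying (A1)–(A2) thus lies, on nonnegative outcomes, between two distribution-invariant functions whose formulas differ only by the weight $w_\delta$.

On an atomless space we may let $\delta\to0$, and we obtain $R=M$ for nonnegative arguments. Adding constants to $g$ and $X$ changes $R$ and $M$ by the same amount. Hence the equality extends to bounded arguments and, by continuity, to all arguments:

$$R=M\quad\text{on every atomless space.} \tag{4.4}$$

This recovers the result of [1] in the present setting.

**Corollary 4.1.** *Suppose that every atom has probability at most δ. Let ρ be lower semicontinuous and risk averse, and let* (A1)–(A3) *hold. Assume that $g\le1/(k\delta)$ for all $g\in\mathscr A$, where $k\ge1$ is an integer. Then, for all bounded $X$,*

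$$0\le\bar\rho(X)-\rho(X)\le c_k\,(\operatorname{ess\,sup}X-\operatorname{ess\,inf}X). \tag{4.5}$$

**Proof.** Both ρ and $\bar\rho$ satisfy (A3), so we may assume that $\operatorname{ess\,inf}X=0$. For $g\in\mathscr A$, we have $0\le g^*\le1/(k\delta)$ and $\int_0^1g^*=1$. As $1-w_\delta$ is nonincreasing,

$$\int_0^1(1-w_\delta)g^*\,du\le\frac1{k\delta}\int_0^{k\delta}(1-w_\delta)\,du=c_k.$$

By (4.3), $M(g,X)-R(g,X)\le c_k\|X\|_\infty$. Now use (2.2). □

For coherent ρ, the assumption on $\mathscr A$ means that ρ is at most the conditional value at risk with tail probability $k\delta$. With 1,000 equally likely scenarios and a tail of 5%, the constant is $c_{50}<0.08$.

The same construction gives a bound that needs no convexity.

**Corollary 4.2.** *Suppose that every atom has probability at most δ, and let $X,Y\in\mathscr X$ be nonnegative and identically distributed. Then*

$$\inf_{T\in\mathscr T}\|TX-Y\|_1\le\int_0^1c_{\lfloor u/\delta\rfloor}X^*(u)\,du. \tag{4.6}$$

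*Hence, for any risk-averse ρ that is Lipschitz in the $\mathscr L_1$ norm with constant $L$, the difference $|\rho(X)-\rho(Y)|$ is at most $L$ times this integral.*

**Proof.** Applying the same step functions to $X$ and $Y$, we reduce to simple variables. Take $T$ from the preceding theorem with $g:=Y$. For $A:=\{X>s\}$ and $B:=\{Y>s\}$, we have $P(A)=P(B)$ and $0\le T\mathbb 1_A\le1$. Therefore

$$\|T\mathbb 1_A-\mathbb 1_B\|_1=2\big(P(A)-\langle\mathbb 1_B,T\mathbb 1_A\rangle\big)\le\int_0^{P(A)}c_{\lfloor u/\delta\rfloor}\,du.$$

Integration over $s$ gives (4.6). For the last statement, use $\rho(Y)\le\rho(TX)+L\|TX-Y\|_1$ and symmetry. □

**Remark 4.1.** Czartowski et al. [3, Corollary 3] approximate a permutation of a probability vector on $d$ equally weighted levels, each split into $N$ cells. Their bound on the total variation error is $d(d-1)/(2\sqrt{\pi N})+o(N^{-1/2})$. In that setting $\delta=1/(dN)$, $0\le X\le d$, and $\mathbb E[X]=1$. Hence (4.6) gives the error $c_N<1/\sqrt{\pi N}$, independently of $d$.

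**5. An exact formula and its consequences.**

**5.1. Indicator functions.** Let $a_1,a_2,\dots$ be the atoms of the space, with probabilities $m_1,m_2,\dots$, and let $\Omega_0$ be the complement of their union. Inclusions are understood up to null sets. Define the random measure

$$\Gamma(A):=P(A\cap\Omega_0)+\sum_{i:\,a_i\subset A}m_i\xi_i,\qquad A\in\mathcal F.$$

**Theorem 5.1.** *On every probability space, for all $A,B\in\mathcal F$,*

$$R(\mathbb 1_B,\mathbb 1_A)=\mathbf E\min\{\Gamma(A),\Gamma(B)\}. \tag{5.1}$$

**Proof.** Fix $B$ and denote the right-hand side by $v(A)$.

*Lower bound.* We have $v(A)=P(A\cap B)+\mathbf E\min\{\Gamma(A\setminus B),\Gamma(B\setminus A)\}$. Take a finite partition such that $A$ and $B$ are unions of cells, each of the first $N$ atoms is a cell, and the other cells have probabilities at most $\varepsilon_N$. We can arrange that $\varepsilon_N\to0$.

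Apply Lemma 4.1 to the cells in $A\triangle B$, with $A\setminus B$ and $B\setminus A$ as initial segments. The resulting product does not alter the values on $A\cap B$, so

$$R(\mathbb 1_B,\mathbb 1_A)\ge P(A\cap B)+\mathbf E\min\{S_{A\setminus B},S'_{B\setminus A}\}.$$

As the two sets are disjoint, we may use the variable $\xi_i$ of Γ for the cell $a_i$, $i\le N$, and new independent variables for the other cells. Then $S_{A\setminus B}-\Gamma(A\setminus B)$ has mean zero and variance at most $\varepsilon_N+\sum_{i>N}m_i^2$. The same holds for $B\setminus A$. Letting $N\to\infty$, we get $R(\mathbb 1_B,\mathbb 1_A)\ge v(A)$.

*Upper bound.* For an event $C$ disjoint from $A$,

$$v(A\cup C)-v(A)=\mathbf E\min\{\Gamma(C),[\Gamma(B)-\Gamma(A)]_+\}. \tag{5.2}$$

This increment lies in $[0,P(C)]$ and does not increase when $A$ is enlarged. Put $r(A):=\Pr(\Gamma(A)<\Gamma(B))$, which is also nonincreasing in $A$. We claim that

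$$r(A\cup C)P(C)\le v(A\cup C)-v(A)\le r(A)P(C). \tag{5.3}$$

There are three basic cases.

- If $C\subset\Omega_0$, then $\Gamma(C)=P(C)$, and (5.3) follows directly from (5.2).
- If $C=a_i$ is not contained in $B$, then $\Gamma(B)-\Gamma(A)$ is independent of $\xi_i$. By (4.1), the increment equals $m_i\,r(A\cup C)$.
- If $C=a_i\subset B$, then $V:=\Gamma(A\cup C)-\Gamma(B)$ is independent of $\xi_i$. The increment equals $\mathbf E\big[m_i\xi_i-[V]_+\big]_+=m_i\Pr(m_i\xi_i>V)=m_i\,r(A)$.

For general $C$, we add first $C\cap\Omega_0$ and then the atoms of $C$ one at a time. The monotonicity of $r$ and a passage to the limit prove (5.3).

For $A\subset A'\subset A''$, inequality (5.3) shows that the increment of $v$ per unit of probability is at least $r(A')$ from $A$ to $A'$, and at most $r(A')$ from $A'$ to $A''$. Hence

$$P(A'\setminus A)\,[v(A'')-v(A)]\le P(A''\setminus A)\,[v(A')-v(A)]. \tag{5.4}$$

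Consider the set $K:=\{h\in\mathscr L_\infty:\mathbb E[h\mathbb 1_A]\le v(A)\text{ for all }A\in\mathcal F\}$. It contains $\mathbb 1_B$, because $v(A)\ge P(A\cap B)$. We show that $E_{\mathcal G}K\subset K$.

Let $h\in K$ and $A\in\mathcal F$. Suppose first that $\mathcal G$ is generated by cells $C_1,\dots,C_n$. Number them so that $\lambda_j:=P(A\mid C_j)$ is nonincreasing. Put $\lambda_{n+1}:=0$, $D_0:=\varnothing$, and $D_j:=C_1\cup\dots\cup C_j$. Then

$$\begin{aligned}\mathbb E[\mathbb 1_AE_{\mathcal G}h]&=\sum_j(\lambda_j-\lambda_{j+1})\,\mathbb E[h\mathbb 1_{D_j}]\le\sum_j\lambda_j\,[v(D_j)-v(D_{j-1})]\\&\le\sum_j\big[v(D_{j-1}\cup(A\cap C_j))-v(D_{j-1})\big]\\&\le\sum_j\big[v(A\cap D_j)-v(A\cap D_{j-1})\big]=v(A).\end{aligned}$$

The three inequalities use, in turn, $h\in K$ with summation by parts, inequality (5.4), and the monotonicity of (5.2) in $A$.

For general $\mathcal G$, discretize the range of the bounded function $E_{\mathcal G}h$. This gives finite σ-algebras $\mathcal G_n\subset\mathcal G$ with $E_{\mathcal G_n}h\to E_{\mathcal G}h$ uniformly, so again $E_{\mathcal G}h\in K$. Thus $T^*\mathbb 1_B\in K$ for all $T\in\mathscr T$, and $\langle\mathbb 1_B,T\mathbb 1_A\rangle\le v(A)$. □

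**Example 5.1 (Sharpness).** Take $n$ equally likely scenarios, $\delta=1/n$, and disjoint sets $A,B$ of $k\le n/2$ scenarios each. Theorem 5.1 and Lemma 4.2 give $R(\mathbb 1_B,\mathbb 1_A)=k\delta(1-c_k)$, which is the case treated in [4]. So the first inequality in (4.3) is an equality for every such $k$.

For $g:=\mathbb 1_B/P(B)$, the function $\rho_g$ satisfies the assumptions of Corollary 4.1, with $\rho_g(\mathbb 1_B)=1$ and $\rho_g(\mathbb 1_A)=1-c_k$. Thus (4.5) is sharp as well.

**Example 5.2 (One Small Atom).** Let $A$ be an atom, let $B$ be a disjoint event of the same probability, and put $g:=\mathbb 1_B/P(B)$. By (5.1) and Jensen's inequality, $\rho_g(\mathbb 1_A)\le1-e^{-1}$. On the other hand, $\rho_g((1-\theta)\mathbb 1_A+\theta\mathbb 1_B)\ge\theta$. On such a space, the step in Theorem 3.2 cannot exceed $1-e^{-1}$, however small the atom is.

**5.2. When risk aversion implies distribution invariance.**

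**Theorem 5.2.** (a) *The following statements are equivalent.*

(i) *Every lower semicontinuous, convex, risk-averse function on $\mathscr X$ is distribution invariant.*

(ii) *Every such function that is real valued and coherent is distribution invariant.*

(iii) *Any two events of equal probability contain the same atoms.*

(b) *Every lower semicontinuous, coherent, risk-averse function on $\mathscr X$ is consistent with the increasing convex order iff Ω is atomless or is a single atom.*

**Proof.** (a) Clearly, (i) implies (ii). Suppose that (iii) fails, so that $P(A)=P(B)$ and $A\triangle B$ contains an atom. Then $\Gamma(A)-\Gamma(B)$ has mean zero and is not a.s. zero. Hence the right-hand side of (5.1) is less than $P(B)$. For $g:=\mathbb 1_B/P(B)$, we get $\rho_g(\mathbb 1_A)<1=\rho_g(\mathbb 1_B)$, and (ii) fails.

Assume (iii), and let $X$ and $Y$ be identically distributed. The events $\{X=x\}$ and $\{Y=x\}$ contain the same atoms for every $x$, so $X=Y$ off $\Omega_0$. If $P(\Omega_0)=0$, there is nothing more to prove. Otherwise, $X$ and $Y$ have the same distribution under $P(\cdot\mid\Omega_0)$.

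A conditional expectation on $\Omega_0$, extended by the identity outside $\Omega_0$, is a conditional expectation on Ω. Applying (4.4) and (2.1) on $\Omega_0$, we obtain $R(g,X)\ge\langle g,Y\rangle$ for all $g\in\mathscr Y$. The separation argument of Theorem 3.2 gives $\rho(Y)\le\rho(X)$, and symmetry proves (i).

(b) In the atomless case, $\rho=\bar\rho$ by (2.2) and (4.4). The case of a single atom is trivial.

Otherwise, let $A$ be an atom such that $B:=\Omega\setminus A$ has positive probability. The variable $\Gamma(A)$ is exponential and independent of $\Gamma(B)>0$, so each exceeds the other with positive probability. By (5.1),

$$R(\mathbb 1_B,\mathbb 1_A)<\min\{P(A),P(B)\}=M(\mathbb 1_B,\mathbb 1_A).$$

For $g:=\mathbb 1_B/P(B)$, Lemma 2.1(iii) provides $Y\preceq_{\rm cx}\mathbb 1_A$ with $\rho_g(Y)\ge\langle g,Y\rangle>\rho_g(\mathbb 1_A)$. □

**6. Optimization problems with risk-averse functions.** Let $S$ be a subset of a topological vector space and let $F:S\to\mathscr X$. Consider the problem

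$$\operatorname*{Min}_{z\in S}\ \rho(F(z)), \tag{6.1}$$

whose optimal value we assume to be finite. We call $F$ convex if it is convex with respect to the almost sure order. A point $\hat z\in S$ is *efficient* if, for $z\in S$, the relation $F(z)\preceq_{\rm icx}F(\hat z)$ implies that the two outcomes are identically distributed.

Efficiency of optimal solutions is usually deduced from the consistency of ρ with the stochastic order, as in Ogryczak and Ruszczyński [15]. By Theorem 5.2, risk aversion does not ensure this consistency on any nontrivial space with an atom. For convex problems, the midpoint property can take its place.

**Proposition 6.1.** *Let $(\Omega,\mathcal F,P)$ be arbitrary. Let ρ be lower semicontinuous and risk averse, and let* (A1)–(A2) *hold.*

(i) *If $S$ and $F$ are convex and* (6.1) *has a unique optimal solution, then this solution is efficient.*

(ii) *If $S$ and $F$ are convex, $F$ is continuous into $\mathscr L_1$, and the set of optimal solutions is nonempty and compact, then some optimal solution is efficient.*

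(iii) *If* (A4) *holds and $F\ge0$, then every minimizer $\bar z$ of $\bar\rho(F(\cdot))$ over $S$ satisfies $\rho(F(\bar z))\le2\inf_{z\in S}\rho(F(z))$. No convexity of $S$ or $F$ is needed.*

**Proof.** In cases (i) and (ii), let $\hat z$ be optimal, let $F(z)\preceq_{\rm icx}F(\hat z)$, and put $z':=(z+\hat z)/2$. By the convexity of $F$, condition (A2), and Theorem 3.2,

$$\rho(F(z'))\le\rho\big(\tfrac12F(z)+\tfrac12F(\hat z)\big)\le\rho(F(\hat z)).$$

So $z'$ is optimal. In case (i), this forces $z=\hat z$.

In case (ii), put $u(t):=\log(1+e^t)$, which is increasing, strictly convex, and Lipschitz. Choose $\hat z$ to minimize $\mathbb E[u(F(\cdot))]$ over the optimal set. If $F(z)\ne F(\hat z)$ with positive probability, then

$$\mathbb E[u(F(z'))]<\tfrac12\mathbb E[u(F(z))]+\tfrac12\mathbb E[u(F(\hat z))]\le\mathbb E[u(F(\hat z))].$$

This contradicts the choice of $\hat z$.

In case (iii), Corollary 3.1 gives $\rho(F(\bar z))\le\bar\rho(F(\bar z))\le\bar\rho(F(z))\le2\rho(F(z))$ for every $z\in S$. □

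Under the assumptions of Corollary 4.1, if all outcomes $F(z)$ take values in an interval of length $\ell$, the argument for (iii) gives the additive error $c_k\ell$ in place of the factor 2.
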